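# A Short Proof of the Excess Risk Bound for the Generalized DR-Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effects estimated in a randomized trial often have to be carried over to a wider population. The generalized DR-Learner does this for conditional average treatment effects. Rodriguez, Lehmann and Diaz-Ordaz (2026) bound its excess risk by the second-stage error plus seven products of squared $L_2$ nuisance errors. We prove this bound in under a page, from the conditional bias identity and one rescaling of their smoothness assumption. Three of the seven products turn out to be unnecessary.

The original statement needs two qualifications. It leaves the nuisance class unspecified; we take that class to be a product of convex sets, and show that the bound is false if either "product" or "convex" is dropped. The explicit constants printed in its appendix are also incorrect, and we give valid ones.

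## 1 Introduction

The participants in a randomized controlled trial (RCT) are seldom a random sample of the patients who will later be treated. When the covariates that predict participation also modify the treatment effect, the conditional average treatment effect (CATE) in the trial can differ from the one in the target population (pCATE). Robertson et al. (2023) addressed this with a generalized DR-Learner (gDR-Learner), which regresses a doubly robust pseudo-outcome on the effect modifiers. Rodriguez, Lehmann and Diaz-Ordaz (2026), henceforth RLD, studied it with machine-learning nuisance estimates. Their Theorem 1 says that nuisance errors affect the excess risk only through products of $L_2$ norms.

The closest earlier proofs follow Foster and Syrgkanis (2023), whose general theorem controls the nuisance contribution by the fourth power of the overall nuisance error. As Kennedy (2023) observed, such a bound is second order but not doubly robust. Morzywołek et al. (2023) obtained products of $L_4$ errors by examining the remainder term by term, and Pryce et al. (2025) treated missing outcomes in the same framework. RLD take this route as well. They verify orthogonality in four directions, compute a $4\times4$ Hessian, bound its seven distinct non-zero entries, and combine three functional Taylor expansions. One step bounds $L_4$ and $L_8$ norms by $L_2$ norms, which is not valid.

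Here, we give a direct proof with three ingredients.

1. The exact conditional bias of a doubly robust pseudo-outcome. This is classical (Robins et al., 1994; Rubin and van der Laan, 2007) and underlies the analysis of Kennedy (2023).
2. Expanding a square and absorbing the cross term. This is the squared-loss case of the Foster–Syrgkanis argument; see also Chernozhukov et al. (2024) and van der Laan (2026).
3. Rescaling the score errors and the outcome errors to have equal norm before applying the smoothness assumption.

The first two are standard, and on their own they give products of $L_4$ norms. The third turns the assumed bound on the *square* of the $L_2$ error into a bound by a *product*, and replaces the entire Hessian calculation. Rescaling is a familiar device in analysis (Tao, 2007), although we have not seen it used for this purpose.

Section 2 fixes notation and Section 3 states the bound. Section 4 describes what holds, and what fails, for arbitrary nuisance classes. The proof of the bound is in Web Appendix A.2 and relies on no external result.

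## 2 Estimands and identification

### 2.1 Set-up and notation

We work with a trial nested in a target population. An observation is $O=(X,S,S\cdot A,S\cdot Y)$, where $X$ holds the baseline covariates, $S$ indicates participation, $A$ is a binary treatment and $Y$ is a bounded outcome. Let $X_\tau$ be the effect modifiers of interest, let $X_S$ be the covariates that drive participation, and put $Z=X_S\cup X_\tau$. With potential outcomes $Y^0,Y^1$, the pCATE is
$$\tau_0(X_\tau)=\mathbb E[Y^1-Y^0\mid X_\tau].$$

The true nuisance vector $\eta_0=(\pi_0,\omega_0,\mu_{1,0},\mu_{0,0})$ has components
$$\pi_0=\mathbb P(A=1\mid Z,S=1),\qquad \omega_0=\mathbb P(S=1\mid Z),\qquad \mu_{a,0}=\mathbb E[Y\mid Z,S=1,A=a].$$
RLD take the first two to depend on $X_S$ alone, which is a special case.

Expectations and norms refer to a fresh observation, with fitted functions held fixed. As in RLD, the norm $\|\cdot\|_2$ of a vector of functions is the largest $L_2$ norm among its components.

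### 2.2 Identification

Suppose that consistency holds, that treatment and participation satisfy positivity, and that mean exchangeability given $Z$ holds across arms and across populations. Then $\mu_{a,0}=\mathbb E[Y^a\mid Z]$, and so
$$\tau_0(X_\tau)=\mathbb E[\mu_{1,0}-\mu_{0,0}\mid X_\tau].$$
These conditions give the results a causal meaning. The inequalities themselves concern only the law of $O$.

## 3 Estimating the Population CATE

### 3.1 Generalized DR-Learner

Let $\mathcal H$ be a class of nuisance vectors $\eta=(\pi,\omega,\mu_1,\mu_0)$ containing $\eta_0$ and the estimate $\widehat\eta$. All components are square-integrable functions of $Z$. The scores are bounded: $\epsilon\le\pi\le1-\epsilon$ and $\epsilon\le\omega\le1$ for some $\epsilon>0$.

Write $e_1=\omega\pi$ and $e_0=\omega(1-\pi)$, with true values $e_{a,0}$, and let $\mathbb I_a=\mathbb I(S=1,A=a)$. The pseudo-outcome and risk are
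$$\varphi(O;\eta)=\sum_{a=0}^1(2a-1)\Big\{\mu_a+\frac{\mathbb I_a}{e_a}(Y-\mu_a)\Big\},\qquad L(\tau,\eta)=\mathbb E\big[\{\varphi(O;\eta)-\tau(X_\tau)\}^2\big].$$

The gDR-Learner regresses $\varphi(O;\widehat\eta)$ on $X_\tau$ and returns $\widehat\tau$ in a class $\mathcal T$ of square-integrable functions. Let $\tau^*$ minimize $L(\cdot,\eta_0)$ over $\mathcal T$. The excess risk is
$$\mathcal E=L(\widehat\tau,\eta_0)-L(\tau^*,\eta_0).$$
The rates are any numbers satisfying
$$\begin{gathered}L(\widehat\tau,\widehat\eta)-L(\tau^*,\widehat\eta)\le\mathrm{Rate}_\tau(\widehat\eta),\\ \|\widehat\pi-\pi_0\|_2\le \mathrm{Rate}_\pi,\qquad\|\widehat\omega-\omega_0\|_2\le\mathrm{Rate}_\omega,\qquad\|\widehat\mu_a-\mu_{a,0}\|_2\le\mathrm{Rate}_{\mu_a}.\end{gathered}\tag{1}$$

Of RLD's regularity conditions we use two, first-order optimality (Assumption B) and higher-order smoothness with constant $\beta_2$ (Assumption D(b)). Both are stated in Web Appendix A.1.

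RLD do not describe $\mathcal H$. We let each nuisance function range over its own convex set, for example all functions obeying given bounds, or those among them in a smoothness ball.

**Theorem 1** (Excess risk bound for the gDR-Learner). *Let $\mathcal H$ be a product of four convex sets. Under Assumptions B and D(b),*
$$\mathcal E\le 2\,\mathrm{Rate}_\tau(\widehat\eta)+\frac{\beta_2^2}{4}\big(\mathrm{Rate}_\pi^2+\mathrm{Rate}_\omega^2\big)\big(\mathrm{Rate}_{\mu_1}^2+\mathrm{Rate}_{\mu_0}^2\big).\tag{2}$$

Web Appendix A proves a version whose leading constant can be taken arbitrarily close to one.

For comparison, RLD's Theorem 1 asserts
$$\mathcal E\lesssim\mathrm{Rate}_\tau(\widehat\eta)+\sum_{i=1}^7w_i^2,\tag{3}$$
where $w_1,\dots,w_7$ are the products of rates for the pairs
$$(\pi,\pi),\ (\pi,\mu_1),\ (\pi,\mu_0),\ (\pi,\omega),\ (\omega,\mu_1),\ (\omega,\mu_0),\ (\omega,\omega).$$
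Multiplying out eq. (2) gives eq. (3), without the terms $w_1^2$, $w_4^2$ and $w_7^2$. Accurate outcome models can therefore compensate for inaccurate scores, as well as the reverse.

### 3.2 Cross-fitting

Theorem 1 is deterministic: it holds for every data set on which eq. (1) holds. If each of the five inequalities in eq. (1) fails with probability at most $\delta/5$, the bound holds with probability at least $1-\delta$. Sample splitting matters only for obtaining a good value of $\mathrm{Rate}_\tau(\widehat\eta)$.

Fold-specific estimates $\widehat\eta^{(1)},\dots,\widehat\eta^{(K)}\in\mathcal H$ are covered too. Read $L(\cdot,\widehat\eta)$ as the average of the $L(\cdot,\widehat\eta^{(k)})$, weighted by fold size, and let the nuisance rates bound the errors in every fold.

## 4 Extensions to Arbitrary Nuisance Classes

### 4.1 Bounds That Remain Valid

Put
$$U=|\widehat\pi-\pi_0|+|\widehat\omega-\omega_0|,\qquad V=|\widehat\mu_1-\mu_{1,0}|+|\widehat\mu_0-\mu_{0,0}|.$$

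**Proposition 2** (Arbitrary nuisance classes). *Under Assumption B, for any $\mathcal H$ and any $\theta\in(0,1)$,*
$$\mathcal E\le\frac1{1-\theta}\Big\{\mathrm{Rate}_\tau(\widehat\eta)+\frac{b^2}{\theta}\Big\}\tag{4}$$
*in each of the following cases:*

*(a) $b=\epsilon^{-2}\|U\|_4\|V\|_4$;*

*(b) $b=\kappa\epsilon^{-2}\|U\|_2\|V\|_2$, provided $\|\widehat\tau-\tau^*\|_\infty\le\kappa\|\widehat\tau-\tau^*\|_2$;*

*(c) $b\ge0$ is such that, for every $\bar\eta$ on the segment from $\eta_0$ to $\widehat\eta$,*
$$\big|D_\eta^2D_\tau L(\tau^*,\bar\eta)[\widehat\tau-\tau^*,\widehat\eta-\eta_0,\widehat\eta-\eta_0]\big|\le4b\,\|\widehat\tau-\tau^*\|_2.$$

These bounds are of known types. Part (a) is an $L_4$ bound like that of Morzywołek et al. (2023). Under Assumption D(b), part (c) applies with $b=\beta_2\|\widehat\eta-\eta_0\|_2^2/4$, which gives the fourth-power bound of Foster and Syrgkanis (2023).

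### 4.2 Limits of the Original Statement

The appendix version of RLD's theorem reads
$$\mathcal E\le\frac{\beta_1}{\lambda-2\sum_i\delta_i}\Big\{\mathrm{Rate}_\tau(\widehat\eta)+\sum_{i=1}^7\frac{\beta_{2,i}}{\delta_i}\,w_i^2\Big\}.\tag{5}$$
Here $0<\lambda\le2\le\beta_1$ are curvature constants, and the $\delta_i>0$ satisfy $\sum_i\delta_i<\lambda/2$. The printed constants are $\beta_{2,i}=\mathbb E[C_i^2]$, where $C_i$ is the second partial derivative of $\varphi$ at $\widehat\eta$ in the $i$th pair of coordinates, halved when the two coordinates coincide.

Under the hypotheses of Theorem 1, eq. (5) holds with $\beta_{2,i}=\beta_2^2/16$ (Web Appendix A.2). The next result shows that the constants had to be changed, and that the condition on $\mathcal H$ cannot be omitted.

**Proposition 3** (Counterexamples). *There are a distribution satisfying the conditions of Section 2, a class $\mathcal T$, and estimates $(\widehat\eta_j,\widehat\tau_j)_{j\ge1}$ with $\mathrm{Rate}_\tau(\widehat\eta_j)=0$, such that*
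$$\mathcal E\Big/\sum_{i=1}^7w_i^2\longrightarrow\infty$$
*while the printed constants $\beta_{2,i}$ stay bounded. All of RLD's Assumptions A–D hold:*

*(a) with $\beta_2=24$, on a convex class containing every $\widehat\eta_j$;*

*(b) with $\beta_2=24$, on a product class containing every $\widehat\eta_j$;*

*(c) for each $j$, with $\beta_2$ depending on $j$, on a product of convex sets containing $\widehat\eta_j$.*

By (a) and (b), eq. (3) can fail when $\mathcal H$ is only convex or only a product. By (c), eq. (5) with the printed constants can fail even when $\mathcal H$ is both.

RLD reach those constants through the inequality in Proposition 2(c) with $b=\sum_i\beta_{2,i}^{1/2}w_i$, and it is in deriving this inequality that the invalid comparison of norms occurs. If that inequality is instead taken as a hypothesis, eq. (5) follows exactly as printed, for any $\mathcal H$. Indeed, with $\theta=\sum_i\delta_i$ in eq. (4), Cauchy–Schwarz gives $b^2/\theta\le\sum_i\beta_{2,i}w_i^2/\delta_i$.

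## 5 Discussion

The proof uses two structural properties of the conditional bias: it is linear in the outcome errors, and it vanishes when the scores are correct. For a pseudo-outcome with these properties, second-order smoothness over a product of convex sets already implies a doubly robust bound. Additional probability factors in the weights would not lengthen the argument.

Assumption D(b) is a real restriction. By Theorem 1 and Proposition 3, it does not follow from boundedness and overlap. It does hold if the outcome functions in $\mathcal H$ are uniformly bounded and $\|\tau-\tau^*\|_\infty\le\kappa\|\tau-\tau^*\|_2$ on $\mathcal T$, as for a fixed linear span of finitely many bounded functions. In that case the second partial derivatives of $\varphi$ are bounded, so the left side of D(b) is at most a constant times $\|\tau-\tau^*\|_\infty\|\eta-\eta_0\|_2^2$. For an unrestricted second stage, Proposition 2(a) remains available.

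## Web Appendix A: Learner Error Bounds

### A.1 gDR-Learner Excess Risk

Directional derivatives are
$$DG(f)[h]=\frac{d}{dt}G(f+th)\Big|_{t=0},\qquad D^2G(f)[h,h]=\frac{d^2}{dt^2}G(f+th)\Big|_{t=0},$$
with a subscript naming the argument that varies. The set $\mathrm{star}(\mathcal X,x)$ is the union of the segments joining $x$ to points of $\mathcal X$. We keep RLD's labels for the assumptions.

**Assumption B** (First-order optimality). $D_\tau L(\tau^*,\eta_0)[\tau-\tau^*]\ge0$ for every $\tau\in\mathcal T$.

RLD assume equality. The inequality is automatic if $\mathcal T$ is convex or contains $\tau_0$.

**Assumption D(b)** (Higher-order smoothness). Whenever $\tau\in\mathrm{star}(\mathcal T,\tau^*)$, $\eta\in\mathcal H$ and $\bar\eta\in\mathrm{star}(\mathcal H,\eta_0)$,
$$\big|D_\eta^2D_\tau L(\tau^*,\bar\eta)[\tau-\tau^*,\eta-\eta_0,\eta-\eta_0]\big|\le\beta_2\|\tau-\tau^*\|_2\,\|\eta-\eta_0\|_2^2.$$

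RLD also impose Neyman orthogonality (Assumption A) and the curvature bounds $\lambda\|h\|_2^2\le D_\tau^2L[h,h]\le\beta_1\|h\|_2^2$ (Assumptions C and D(a)). The proof does not use them.

**Theorem 1** (Full statement). *Let $\mathcal H$ be a product of four convex sets. Under Assumptions B and D(b), for every $\theta\in(0,1)$,*
$$\mathcal E\le\frac1{1-\theta}\Big\{\mathrm{Rate}_\tau(\widehat\eta)+\frac{b^2}{\theta}\Big\},\qquad b=\frac{\beta_2}{4}\max(\mathrm{Rate}_\pi,\mathrm{Rate}_\omega)\max(\mathrm{Rate}_{\mu_1},\mathrm{Rate}_{\mu_0}).$$

### A.2 Proof of the gDR-Learner excess risk bound

**Lemma 1** (Conditional bias).
$$r_\eta:=\mathbb E[\varphi(O;\eta)-\varphi(O;\eta_0)\mid Z]=\sum_{a=0}^1(2a-1)\Big(1-\frac{e_{a,0}}{e_a}\Big)(\mu_a-\mu_{a,0}).$$

*Proof.* Substitute $\mathbb E[\mathbb I_a(Y-\mu_a)\mid Z]=e_{a,0}(\mu_{a,0}-\mu_a)$ into the definition of $\varphi$. ∎

*Proof of Theorem 1.* Put $h=\widehat\tau-\tau^*$ and $F(\eta)=\mathbb E[h\,r_\eta]$.

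*Step 1: expand the square.* Let $d=D_\tau L(\tau^*,\eta_0)[h]$, so that $d\ge0$ by Assumption B. Since $h$ is a function of $Z$,
$$D_\tau L(\tau^*,\eta)[h]=-2\,\mathbb E[h\{\varphi(O;\eta)-\tau^*\}]=d-2F(\eta),\tag{S1}$$
$$L(\widehat\tau,\eta)-L(\tau^*,\eta)=\|h\|_2^2+d-2F(\eta).\tag{S2}$$
At $\eta_0$, eq. (S2) gives $\mathcal E=\|h\|_2^2+d\ge\|h\|_2^2$. At $\widehat\eta$, it then gives $\mathcal E\le\mathrm{Rate}_\tau(\widehat\eta)+2F(\widehat\eta)$. Because $2b\|h\|_2\le\theta\mathcal E+b^2/\theta$, it suffices to prove
$$F(\widehat\eta)\le b\,\|h\|_2.\tag{S3}$$

*Step 2: rescale.* Split $\widehat\eta-\eta_0=u+v$ into score errors and outcome errors,
$$u=(\widehat\pi-\pi_0,\ \widehat\omega-\omega_0,\ 0,\ 0),\qquad v=(0,\ 0,\ \widehat\mu_1-\mu_{1,0},\ \widehat\mu_0-\mu_{0,0}).$$
If either has norm zero, then $F(\widehat\eta)=0$ by Lemma 1, so suppose neither does. Let $g(s)=F(\eta_0+su+v)$. Lemma 1 shows that
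$$F(\eta_0+su+tv)=t\,g(s),\qquad g(0)=0,\qquad g(1)=F(\widehat\eta).\tag{S4}$$
The function $g$ is smooth near $[0,1]$ by dominated convergence, since $u$ is bounded and the denominators stay away from zero.

Choose $x,y>0$ with $x+y=1$ and $x\|u\|_2=y\|v\|_2$. As $u$ and $v$ occupy different coordinates,
$$\|xu+yv\|_2^2=xy\,\|u\|_2\|v\|_2.$$
For $s\in[0,1]$, both $\bar\eta=\eta_0+su$ and $\eta=\eta_0+xu+yv$ lie in $\mathcal H$, since it is a product of convex sets. By eq. (S4), $F(\bar\eta+t(\eta-\eta_0))=ty\,g(s+tx)$, whose second derivative at $t=0$ is $2xy\,g'(s)$. In view of eq. (S1), Assumption D(b) therefore reads
$$4xy\,|g'(s)|\le\beta_2\|h\|_2\;xy\,\|u\|_2\|v\|_2.$$
Cancelling $xy$ gives $|g'(s)|\le b\|h\|_2$, and integrating over $[0,1]$ gives eq. (S3). ∎

**Remark.** Taking $\theta=1/2$ gives eq. (2).

Taking $\theta=\sum_i\delta_i$ gives eq. (5) with $\beta_{2,i}=\beta_2^2/16$. Indeed, $1/(1-\theta)\le\beta_1/(\lambda-2\theta)$, and $b=\beta_2w_i/4$ for some $i\in\{2,3,5,6\}$, for which $1/\theta\le1/\delta_i$.

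With $K$ folds, average eq. (S2) over the folds and apply eq. (S3) to each $\widehat\eta^{(k)}$.

## Web Appendix B: Arbitrary Nuisance Classes

This appendix is not needed for Theorem 1.

### B.1 Proof of Proposition 2

Step 1 and eq. (S4) use no structure on $\mathcal H$, so we need only check eq. (S3). Since $|\widehat e_a-e_{a,0}|\le U$ and $\widehat e_a\ge\epsilon^2$, Lemma 1 gives
$$F(\widehat\eta)\le\epsilon^{-2}\,\mathbb E[|h|UV].$$
Hölder's inequality with exponents $(2,4,4)$ proves (a), and with exponents $(\infty,2,2)$ it proves (b).

For (c), let $\psi(t)=F(\eta_0+t(\widehat\eta-\eta_0))=t\,g(t)$, so that $\psi(0)=\psi'(0)=0$. By eq. (S1), the hypothesis says that $|\psi''|\le2b\|h\|_2$ on $[0,1]$. Integrating twice gives $\psi(1)\le b\|h\|_2$. ∎

### B.2 Proof of Proposition 3

*The model.* Let $X=X_S=X_\tau$ be uniform on $(0,1)$. Let $S$ and $A$ be fair coins, independent of each other and of $X$, and let $Y^0=Y^1=0$. Take $\mathcal T=L_2$. Then $\eta_0=(\frac12,\frac12,0,0)$, $L(\tau,\eta_0)=\|\tau\|_2^2$ and $\tau^*=0$.

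Assumption B holds with equality, and Assumptions C and D(a) hold with $\lambda=\beta_1=2$. Assumption A requires $D_\tau L(\tau^*,\cdot)$ to have derivative zero at $\eta_0$ in each coordinate. This follows from eq. (S1), because $r_\eta=0$ whenever $\eta$ differs from $\eta_0$ in just one coordinate.

For functions $0\le f\le\frac14$ and $0\le m\le1$, write $\eta(f,m)=(\frac12,\frac12+f,m,0)$. By Lemma 1,
$$r_{\eta(f,m)}=\frac{2fm}{1+2f}.\tag{S5}$$

*The estimates.* For $j\ge1$ let $p_j=2^{-j-1}$ and $Q_j=(p_j,2p_j)$. These intervals are disjoint, and $Q_j$ has probability $p_j$. Set
$$f_j=p_j\mathbb I_{Q_j},\qquad m_j=p_j^{1/2}\mathbb I_{Q_j},\qquad\widehat\eta_j=\eta(f_j,m_j),\qquad\widehat\tau_j=r_{\widehat\eta_j},$$
and put $f_0=m_0=0$.

The function $\widehat\tau_j=\mathbb E[\varphi(O;\widehat\eta_j)\mid X]$ minimizes $L(\cdot,\widehat\eta_j)$, so we may take $\mathrm{Rate}_\tau(\widehat\eta_j)=0$. Take the nuisance rates equal to the actual errors. The non-zero ones are $\mathrm{Rate}_\omega=p_j^{3/2}$ and $\mathrm{Rate}_{\mu_1}=p_j$. Hence
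$$\mathcal E=\|\widehat\tau_j\|_2^2\ge\|f_jm_j\|_2^2=p_j^4,\qquad\sum_iw_i^2=p_j^5+p_j^6,$$
and the ratio diverges. The printed constants stay bounded because the fitted scores lie in $[\frac12,\frac34]$ and the fitted outcome functions lie in $[0,1]$.

*Assumption D(b).* The second derivative of eq. (S5) at $(\bar f,\bar m)$ in the direction $(f,m)$ is
$$\frac{4fm}{(1+2\bar f)^2}-\frac{8\bar mf^2}{(1+2\bar f)^3}.$$
By eq. (S1) and Cauchy–Schwarz, the left side of D(b) is at most $\|\tau\|_2\,(8\|fm\|_2+16\|\bar mf^2\|_2)$. So D(b) holds with $\beta_2=24c$ provided that
$$\max\big(\|fm\|_2,\ \|\bar mf^2\|_2\big)\le c\,\max\big(\|f\|_2,\|m\|_2\big)^2\tag{S6}$$
for all $\eta(f,m)\in\mathcal H$ and $\eta(\bar f,\bar m)\in\mathrm{star}(\mathcal H,\eta_0)$.

(a) Let $\mathcal H$ be the convex hull of $\{\eta(f_j,m_j):j\ge0\}$. For $(f,m)=\sum_{j\ge1}t_j(f_j,m_j)$,
$$\|fm\|_2^2=\sum_jt_j^4p_j^4\le\Big(\sum_jt_j^2p_j^2\Big)^2=\|m\|_2^4.$$
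Also $0\le\bar mf^2\le fm$, since $\bar m\le1$ and $f\le m$. Thus eq. (S6) holds with $c=1$.

(b) Let $\mathcal H=\{\eta(f_j,m_l):j,l\ge0\}$. The case $j=0$ is trivial. For $j\ge1$, the product $f_jm_l$ vanishes unless $l=j$, in which case its norm is $p_j^2=\|m_j\|_2^2$. Every admissible $\bar m$ is at most $p_j^{1/2}$ on $Q_j$, so $\|\bar mf_j^2\|_2\le p_j^3=\|f_j\|_2^2$. Again $c=1$.

(c) Fix $j$ and let $\mathcal H=\{\eta(sf_j,tm_j):s,t\in[0,1]\}$. Here $f$ and $m$ are multiples of $\mathbb I_{Q_j}$, so
$$\|fm\|_2=p_j^{-1/2}\|f\|_2\|m\|_2,\qquad\|\bar mf^2\|_2\le p_j^{-1/2}\|f\|_2^2.$$
Thus eq. (S6) holds with $c=p_j^{-1/2}$. ∎
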